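# Why the Square Matters: When Uniformity Makes Masked Autoencoders Linearly Separable

Claude

*Autonomous unpublished manuscript*

## Abstract

Uniformity-promoting MAE (U-MAE) adds the regularizer $-\lambda\,\mathbb E\|f(x)-f(x^-)\|^2$ to the loss of a masked autoencoder. This term ignores labels, and the decoder is nonlinear. We ask whether such a term can nevertheless force the classes to become *linearly* separable. The answer depends on its exponent. With exponent 2, the regularizer is minimized by a change of coordinates that no linear probe can detect, and the loss has global minimizers at chance level. With any exponent $\beta\in(0,2)$, two classes that are internally connected and mutually separated become linearly separable at every minimizer, in the limit of a large decoder Lipschitz constant. The proof rests on an isoperimetric theorem for sums of distances: two populations on a sphere that maximize their mean $\beta$-th power distance while staying $\delta$ apart converge to complementary caps as $\delta\to0$. For two noisy templates, the guarantee holds exactly when $\beta<2$ and the mask ratio exceeds $1/2$.

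## 1 Introduction

A Masked Autoencoder (MAE) [4] encodes the visible patches of an image and reconstructs the others. The authors of [1] analyze it under a Lipschitz assumption on the decoder and propose U-MAE, which also pushes apart the features of independent samples. On ImageNet-100 with ViT-Base, this raises linear accuracy from 37.5% to 56.3%, while finetuning accuracy moves from 86.9% to 86.8%.

These numbers suggest that uniformity rearranges the features so that a hyperplane can read information they already contain. It is not clear why it should. Two classes could be interleaved all over the feature sphere with a perfectly uniform mixture, and a nonlinear decoder has no evident preference for flat class boundaries.

We study this question for the family of regularizers $-\lambda\,\mathbb E\|f(x)-f(x^-)\|^\beta$ with $0<\beta\le2$, of which U-MAE is the endpoint. A Lipschitz decoder needs a thin empty corridor between the features of different classes. For $\beta<2$ the regularizer charges for this corridor in proportion to its area, and the cheapest corridor follows a hyperplane. For $\beta=2$ the corridor is free. Our contributions are the following:

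- We show that the squared regularizer can be minimized without changing any reconstruction or any achievable linear classification, and that U-MAE has global minimizers at chance level.
- We prove a two-class linear probing guarantee for every $\beta<2$. It concerns the training loss itself, with arbitrary encoders and arbitrary Lipschitz decoders.
- We prove the isoperimetric theorem behind this guarantee, and determine the exponents and mask ratios for which the guarantee holds in a template model.

## 2 Related work

**Theory of U-MAE.** The analysis in [1] passes through an upper bound by a matrix factorization loss. The published version [2] uses the regularizer $\mathbb E(f(x)^\top f(x^-))^2$ and relates the loss to spectral contrastive learning, and [3] extends that framework. These works do not identify the minimizers of the reconstruction loss plus the regularizer. Our negative result covers both regularizers. It is in the spirit of [5], which exhibits uninformative minimizers of contrastive losses.

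**Uniformity on the Sphere.** Wang and Isola [6] identify uniformity as a component of contrastive learning, and recent work compares kernel tests of uniformity as regularizers [7, 8]. Björck [9] showed that the uniform law is the only maximizer of the mean $\beta$-th power distance when $\beta<2$, whereas every centered law is a maximizer when $\beta=2$. This fact concerns the mixture of the classes and does not locate the classes within it.

**Isoperimetry in Latent Space.** The closest work concerns Lipschitz generators with a fixed Gaussian prior. Tanielian et al. [10] bound the prior mass that must fall between modes. Issenhuth et al. [11] use the Gaussian multi-bubble theorem to construct near-optimal generators with linearly separable modes. We owe the corridor picture to these papers. In their setting the cost of a corridor is its probability. Here the feature law is learned, so it can avoid the corridor and compensate on either side. The remaining cost is nonlocal and far smaller, and the optimal microscopic shape of the corridor is unknown. We handle this by combining the blow-up method [12], defect measures [13] and positive quadrature [14].

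## 3 Squared Uniformity as a Change of Coordinates

### 3.1 Problem Formulation

#### 3.1.1 Pretraining

An image $\bar x\in\mathbb R^{n\times p}$ has $n$ patches and a finite second moment. A uniformly random set $M$ of $\rho n$ patches is masked, where $0<\rho<1$. The view $x$ consists of the remaining patches and their positions.

An encoder is a measurable map $f$ from views to the unit sphere $S\subset\mathbb R^k$, with $k\ge3$. A decoder is a map $g:S\to\mathbb R^{n\times p}$ satisfying, as in Assumption 3.3 of [1],
$$\|g(z)-g(z')\|^2\le L\|z-z'\|^2 .$$
Its prediction for the masked patches is $g(z)[M]$. Thus the prediction for one patch does not depend on which other patches are requested. For $\lambda>0$ and an independent view $x^-$, the loss is
$$\mathcal L_\beta(f,g)=\mathbb E\|g(f(x))[M]-\bar x[M]\|^2-\lambda\,\mathbb E\|f(x)-f(x^-)\|^\beta. \tag{1}$$
The case $\beta=2$ is Eq. (9) of [1] with normalized features.

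Let $m(x)=\mathbb E[\bar x[M]\mid x]$, let $\mu$ be the law of $f(x)$, and let $\sigma$ be the uniform probability measure on $S$. For a signed measure $\nu$, put
$$Q(\nu)=-\iint\|z-z'\|^\beta\,d\nu(z)\,d\nu(z').$$
Since $\int\|z-z'\|^\beta d\sigma(z')$ is constant in $z$, the loss (1) differs by a constant from the nonnegative excess loss
$$\mathcal E_\beta(f,g)=\mathbb E\|g(f(x))[M]-m(x)\|^2+\lambda\,Q(\mu-\sigma). \tag{2}$$

**Constructing the Agreement Graph.** We call $v(x)=(M,m(x))$ the *target* of a view. The agreement graph has the targets as its nodes. Two targets are adjacent if their predictions coincide on every patch that both of them mask.

**Assumption 3.1** (Finitely many targets). *The law of $x$ has no atoms, and $v(x)$ takes finitely many values, each with positive probability.*

**Assumption 3.2** (Two bridged classes). *The agreement graph has exactly two components, and the label $y(x)\in\{+,-\}$ is the component of $v(x)$.*

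Write $\pi_\pm>0$ for the class probabilities. Under Assumption 3.1, an encoder can give each target any feature law. Minimizers of (2) therefore exist, by weak compactness of these laws and the Arzelà–Ascoli theorem. Section 5 gives examples, including classes that are nested in pixel space.

#### 3.1.2 Linear Evaluation

The probing error of an encoder is
$$\operatorname{err}(f)=\inf_{w,b}\ \Pr\big[\operatorname{sign}(w^\top f(x)+b)\ne y(x)\big].$$
A constant classifier achieves $\min(\pi_+,\pi_-)$, which we call chance level. If $y(x)$ differs from the true image label with probability $\alpha$, the error for the true label differs from $\operatorname{err}(f)$ by at most $\alpha$.

### 3.2 The U-MAE Regularizer is Invisible to Linear Probes

On the sphere, $\mathbb E\|f(x)-f(x^-)\|^2=2-2\|\mathbb Ef(x)\|^2$, so U-MAE only asks for centered features. For $\|b\|<1$, consider the Möbius map
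$$\varphi_b(z)=J_b(z)(z-b)-b,\qquad J_b(z)=\frac{1-\|b\|^2}{\|z-b\|^2}.$$
It is a diffeomorphism of $S$ with inverse $\varphi_{-b}$, and
$$\|\varphi_b(z)-\varphi_b(z')\|^2=J_b(z)J_b(z')\|z-z'\|^2. \tag{3}$$
The classical centering argument of Hersch and of Douady and Earle [15] has the following consequence.

**Proposition 3.3.** *If the law of $f(x)$ has no atoms, then $\mathbb E\varphi_b(f(x))=0$ for some $b$. The pair $(\varphi_b\circ f,\ g\circ\varphi_{-b})$ has the same reconstructions as $(f,g)$. For any number of classes, affine probes on the two encoders realize exactly the same classifiers.*

This change of coordinates can increase the Lipschitz constant of the decoder. The next result shows that a fixed large $L$ does not rescue the regularizer.

**Proposition 3.4.** *Under Assumptions 3.1 and 3.2, for every $\eta>0$ and all sufficiently large $L$, the loss $\mathcal L_2$ has a global minimizer with $\operatorname{err}(f)\ge\min(\pi_+,\pi_-)-\eta$. The same holds for plain MAE and for the regularizer of [2].*

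Both propositions are proved in Appendix A.1.

## 4 Generalization Theory

### 4.1 Every Smaller Exponent Gives Linear Separability

**Theorem 4.1.** *Fix $0<\beta<2$, $\lambda>0$ and $k\ge3$. Under Assumptions 3.1 and 3.2, as $L\to\infty$,*
$$\min\mathcal E_\beta=\Theta\big(L^{-(k+\beta)/2}\big).$$
*If $\mathcal E_\beta(f_L,g_L)\le(1+o(1))\min\mathcal E_\beta$, then*
$$\operatorname{err}(f_L)\to0 .$$
*Moreover, every sequence $L\to\infty$ has a subsequence along which the two class-conditional feature laws converge weakly to the uniform laws on complementary caps.*

The conclusion holds for every fixed $\lambda>0$, however small. The limiting features fill the sphere, so the classes become separable without collapsing to points.

### 4.2 An Isoperimetric Theorem for Sums of Distances

**From Decoders to Corridors.** A target $v=(M,m)$ is reconstructed exactly on the affine subspace $K_v=\{u\in\mathbb R^{n\times p}:u[M]=m\}$. Two targets are adjacent exactly when their subspaces meet. Hence the least distance $\Delta$ between subspaces of different classes is positive, and exact reconstruction keeps the classes $\Delta/\sqrt L$ apart on $S$.

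Accordingly, define a *$\delta$-configuration* to be a pair of nonnegative measures $\mu^\pm$ on $S$, of masses $\pi_\pm$, whose supports are at distance at least $\delta$. Its *energy* is $Q(\mu^++\mu^--\sigma)$.

Let $D_*=\{z_1\ge t_*\}$ be a cap of measure $\pi_+$. A configuration is *$h$-aligned* if $z_1\ge t_*-h$ on $\operatorname{supp}\mu^+$ and $z_1\le t_*+h$ on $\operatorname{supp}\mu^-$. We write $\operatorname{Per}(\Omega)$ for the area of the reduced boundary of $\Omega\subset S$.

**Theorem 4.2.** *Let $0<\beta<2$. Consider a sequence of $\delta$-configurations, with $\delta\to0$, whose energies are $(e+o(1))\delta^{k+\beta}$ for some finite $e$. After passing to a subsequence, the following hold.*

*(a) There is a set $\Omega$ with $\operatorname{Per}(\Omega)\le C_{k,\beta}\,e$ such that $\mu^+\rightharpoonup\sigma|_\Omega$ and $\mu^-\rightharpoonup\sigma|_{S\setminus\Omega}$.*

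*(b) For every $\eta\in(0,1/2)$ and $h>0$, and all small $\delta$ in the subsequence, there is an $h$-aligned $(1+\eta)\delta$-configuration of energy at most*
$$\Big((1+2\eta)^{k+\beta}\,\frac{\operatorname{Per}(D_*)}{\operatorname{Per}(\Omega)}\,e+\eta\Big)\delta^{k+\beta}.$$

Part (b) says that a configuration can be improved unless its limit has the least possible perimeter. The proof never computes the cost of a corridor. It finds a point where the given corridor is no more expensive than average, copies a neighborhood of that point along the boundary of a cap, and repairs the seams. The details are in Appendices A.2 and A.3, and Appendix A.4 deduces Theorem 4.1.

### 4.3 The Necessity of a Mask Ratio Above One Half

If $\rho\le1/2$, two masks can be disjoint, and their targets are then adjacent whatever they predict. This can remove the corridor altogether.

**Proposition 4.3.** *Suppose Assumption 3.1 holds, the label is a function of the target, and the agreement graph is connected. For every $\beta\in(0,2]$, every $\eta>0$ and all sufficiently large $L$, some global minimizer has $\operatorname{err}(f)\ge\min(\pi_+,\pi_-)-\eta$.*

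## 5 Examples

**Two Noisy Templates.** Let $\bar x=T_y+\xi$, where the templates $T_+$ and $T_-$ differ in every patch. The noise has a density and mean zero, and is independent across patches and independent of $y$. On each patch, its norm is less than half the distance between the templates.

Every view determines $y$, so $m(x)=T_y[M]$. Targets of the same class are always adjacent. Targets of different classes are adjacent exactly when their masks are disjoint. Theorem 4.1 and Propositions 3.4 and 4.3 therefore settle every case as $L\to\infty$.

| | $\rho\le1/2$ | $\rho>1/2$ |
|---|---|---|
| $\beta=2$ | some minimizers approach chance | some minimizers approach chance |
| $0<\beta<2$ | some minimizers approach chance | **all minimizers approach zero error** |

**Nested Classes.** Take scalar patches, with templates $\{-1,1\}^n$ in one class and $\{-2,2\}^n$ in the other. Give each template a small continuous texture, independent and symmetric across patches, whose range of amplitudes identifies that template. Templates that differ in one patch have adjacent targets. For $\rho>1/2$, targets of different classes are never adjacent. Theorem 4.1 applies, although one class lies inside the convex hull of the other.

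## 6 Conclusion

A pairwise uniformity term can force the features of a masked autoencoder to become linearly separable. Among the exponents in $(0,2]$, the square used by U-MAE is the only one that fails to do so. Within our model, an explanation of U-MAE's empirical gain must therefore involve something besides global minimization with a flexible decoder, such as the optimizer or the architecture.

Our guarantee concerns two classes, finitely many targets and the population loss. It gives no rate for the probing error, and it requires a high optimization accuracy when $k$ is large. We have not tested $\beta<2$ experimentally, and the case of more classes remains open.

## A Proofs

### A.1 Proofs of Propositions 3.3 and 3.4

*Proof of Proposition 3.3.* Put $F(b)=-\int\log J_b\,d\mu$ and $T=-\log(1-\|b\|)$. Since $\mu$ has no atoms, there is $r>0$ such that every ball of radius $r$ has mass at most $1/4$. We have $-\log J_b\ge-T-\log2$ everywhere, and $-\log J_b\ge T-C_r$ outside $B(b,r)$. Thus $F\to\infty$ as $\|b\|\to1$, and $F$ has a critical point. At that point the features are centered, because
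$$\nabla F(b)=-\frac{2}{1-\|b\|^2}\int\varphi_b\,d\mu .$$

On $S$, both $\|z-b\|^2$ and $\|z-b\|^2\varphi_b(z)$ are affine in $z$. Multiplying all class scores by $\|z-b\|^2>0$ therefore turns an affine probe on $\varphi_b(z)$ into an affine probe on $z$ with the same decisions. The converse uses $\varphi_{-b}$. ∎

*Proof of Proposition 3.4.* For each target, draw $N$ independent uniformly random rotations of $\{\pm e_1,\dots,\pm e_k\}$, and encode its views uniformly on the resulting points. The feature law has mean zero and second moment $I/k$, so it minimizes both regularizers.

Almost surely the points are distinct. Send the points of target $v$ to a fixed element of $K_v$. For large $L$, Kirszbraun's theorem extends this map to an admissible decoder with zero reconstruction excess.

By the uniform law of large numbers for caps, we can fix $N$ and the rotations so that each target's feature law is within $\eta$ of $\sigma$ on every cap. A probe that predicts $+$ on a cap $D$ then has error at least
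$$\pi_+(1-\sigma(D))+\pi_-\sigma(D)-\eta\ \ge\ \min(\pi_+,\pi_-)-\eta. \qquad∎$$

### A.2 Two Lemmas on the Energy

In this section and the next, $0<\beta<2$, and
$$d=k-1,\qquad s=\tfrac{d+\beta}2,\qquad \varepsilon=\delta^{(k+\beta)/2}=\delta^{s+1/2}.$$
We write $X^{(R)}$ for the $R\delta$-neighborhood of $X\subset S$. Constants never depend on $\delta$.

Let $P_l$ project onto the spherical harmonics of degree $l$. We use the known expansion [16]
$$Q(\nu)=Q(\sigma)\,\nu(S)^2+\sum_{l\ge1}a_l\|P_l\nu\|_2^2,\qquad a_l>0,\quad a_l\sim c\,l^{-2s}.$$
Set $a_0=1$ and $\|\nu\|_*^2=\sum_{l\ge0}a_l\|P_l\nu\|_2^2$. This is an equivalent Hilbert norm on the Sobolev space $H^{-s}(S)$. Its square equals $Q$ on measures of total mass zero. Since $s>d/2$, the norm is at most a constant times total variation.

**Lemma A.1** (Localization). *Let $u\rightharpoonup0$ be a sequence in $H^{-s}$. Along a subsequence there is a finite measure $\theta$, its energy measure, such that $\|\chi u\|_*^2\to\int\chi^2d\theta$ for every smooth $\chi$. If also $u'\rightharpoonup0$, and $\chi'$ is smooth with $\chi\chi'=0$, then $\langle\chi u,\chi'u'\rangle_*\to0$.*

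*Proof.* The map $\Lambda=\sum_l\sqrt{a_l}P_l$ is an isometry onto $L^2$. If $\chi$ is a polynomial of degree $q$, then
$$\Lambda\chi\Lambda^{-1}-\chi=\sum_{|j|\le q}\sum_l\Big(\sqrt{a_{l+j}/a_l}-1\Big)P_{l+j}\chi P_l .$$
Each inner sum consists of orthogonal finite-rank blocks whose norms tend to zero, so it is compact. Multiplication by $\chi$ has norm at most $C\|\chi\|_{C^{k+1}}$ on $H^{-s}$. By approximation, the difference is therefore compact for every smooth $\chi$. Hence $\Lambda(\chi u)-\chi\Lambda u\to0$ in $L^2$. Both claims follow on taking $\theta$ to be a weak limit of $|\Lambda u|^2\sigma$. ∎

**Lemma A.2** (Emptying a thin set). *There is a constant $R=R(k)$ with the following property. Let $D$ be $S$ or a closed cap of measure bounded below, and let $\delta$ be small. Let $F$ be closed, with every point of $D$ within $4\delta$ of $F$. Then $D$ splits into cells $V_j$ of diameter at most $R\delta$, and there are signed measures $\tau_j$ of total mass zero such that:*

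1. *$\tau_j$ is supported within $R\delta$ of $V_j$, and $\tau_j=0$ if $V_j\subset F$.*
2. *$\sigma|_D+\sum_j\tau_j$ is nonnegative and carried by $F$.*
3. *For every index set $I$ and smooth $\psi$, the sum $\tau_I=\sum_{j\in I}\tau_j$ satisfies*
$$\|\tau_I\|_*^2\le C\delta^{d+\beta}\,\sigma\Big(\bigcup_{j\in I}V_j\Big),\qquad\Big|\int\psi\,d\tau_I\Big|\le C_\psi\delta^{k+2}=o(\varepsilon).$$

*Proof.* Put $r=R\delta/2$, and take the Voronoi cells in $D$ of a maximal $r$-separated set $\{z_j\}\subset D$. Then $V_j\subset\bar B(z_j,r)$ and $\sigma(V_j)\ge c_kr^d$.

Let $P$ be a polynomial of degree at most $k+1$ in the tangent coordinates at $z_j$, normalized by $\sup_{B(z_j,2r)}|P|=1$. Rescale by $r$. Compactness of the set of normalized polynomials shows that $P$ is $(C_k/r)$-Lipschitz, and that the mean of $|P|$ on $V_j$ is at least some $c_k'>0$. If $P\ge0$ on $F\cap\bar B(z_j,2r)$, then $P\ge-8C_k/R$ on $V_j$. For $R$ large, this forces $\int_{V_j}P\,d\sigma>0$.

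The moment vectors of nonnegative measures on the compact set $F\cap\bar B(z_j,2r)$ form a closed convex cone. By separation, one such measure $\kappa_j$ has the same moments as $\sigma|_{V_j}$ up to degree $k+1$. Choose $\kappa_j=\sigma|_{V_j}$ when $V_j\subset F$, and put $\tau_j=\kappa_j-\sigma|_{V_j}$. This gives 1 and 2.

Each $\tau_j$ has total variation $O(\delta^d)$ and annihilates these polynomials. Taylor's theorem gives the bound against $\psi$. It also gives
$$|\langle\tau_i,\tau_j\rangle_*|\le C\delta^{2d+\beta}\big(1+\|z_i-z_j\|/\delta\big)^{\beta-k-2},$$
where for nearby cells we simply bound the kernel by $C\delta^\beta$. Since $k+2-\beta>d$, the sum over $j$ is $O(\delta^{2d+\beta})$. Summing over $i\in I$ proves 3. ∎

### A.3 Proof of Theorem 4.2

**Step 1: The energy measure.** Let $\mu=\mu^++\mu^-$ and $u=(\mu-\sigma)/\varepsilon$. Along a subsequence, $u\rightharpoonup u_0$ in $H^{-s}$. Choose smooth functions $w_\delta\to u_0$ in $H^{-s}$, slowly enough that $\varepsilon\|w_\delta\|_{C^{k+1}}\to0$. The measure $\tilde\mu=(1-\varepsilon w_\delta)\mu$ is nonnegative and has the same support as $\mu$. Moreover,
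$$\tilde u:=\frac{\tilde\mu-\sigma}{\varepsilon}=u-w_\delta-\varepsilon w_\delta u\rightharpoonup0 .$$
By Lemma A.1, $\tilde u$ has an energy measure $\theta$, with $\theta(S)=e-\|u_0\|_*^2\le e$.

**Step 2: Energy controls the corridor.** Define
$$A^+=\{z:\operatorname{dist}(z,\operatorname{supp}\mu^-)\ge\delta\},\qquad A^-=\{z:\operatorname{dist}(z,A^+)\ge\delta\},$$
and let $W=S\setminus(A^+\cup A^-)$. The closed sets $A^\pm$ contain $\operatorname{supp}\mu^\pm$ and are at least $\delta$ apart. Every $z\in W$ is within $\delta$ of both. By continuity, some point within $\delta$ of $z$ has distance exactly $\delta/2$ from $A^+$. The open ball of radius $\delta/2$ about that point has no $\tilde\mu$-mass. We call such a ball a *hole*.

We claim that for every closed set $U$ and constant $R'$,
$$\limsup\ \delta^{-1}\sigma\big(W^{(R')}\cap U\big)\le C_{R'}\,\theta(U). \tag{4}$$
Take a maximal $(2R'+4)\delta$-separated subset of $W^{(R')}\cap U$, with $N$ points. Then $\sigma(W^{(R')}\cap U)\le C_{R'}N\delta^d$, and there are $N$ disjoint holes near these points.

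Let $\psi$ be a sum of standard bumps of height one, one in each hole. Interpolation between $L^2$ and $H^{k+1}$ gives $\|\psi\|_{H^s}^2\le CN\delta^{d-2s}$. If $\chi$ is smooth and equals 1 near $U$, then for small $\delta$,
$$cN\delta^d\le\int\psi\,d\sigma=-\varepsilon\int\psi\chi\,d\tilde u\le C\varepsilon\|\chi\tilde u\|_*\sqrt{N\delta^{d-2s}} .$$
Thus $N\delta^d\le C\delta\|\chi\tilde u\|_*^2$. Letting $\delta\to0$ and then $\chi\downarrow1_U$ proves (4).

**Step 3: Proof of (a).** Mollify the indicator of $\{\operatorname{dist}(\cdot,A^+)<\delta/2\}$ at scale $\delta/4$. The resulting function $\phi$ equals 1 on $A^+$ and 0 on $A^-$. Its derivatives of order $j\ge1$ are $O(\delta^{-j})$ and vanish outside $W$.

By (4), $\sigma(W)\to0$ and $\limsup\int|\nabla\phi|\,d\sigma\le Ce$. Compactness in $BV$ gives a subsequence along which $\phi$ and $1_{A^+}$ converge in $L^1$ to $1_\Omega$, where $\operatorname{Per}(\Omega)\le Ce$. For smooth $\psi$,
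$$\int\psi\,d\mu^+=\int\psi\phi\,d\mu=\int\psi\phi\,d\sigma+O(\varepsilon\delta^{-s})\longrightarrow\int_\Omega\psi\,d\sigma .$$
Since $\mu\rightharpoonup\sigma$, this proves (a). In particular $\sigma(\Omega)=\pi_+$, so $\operatorname{Per}(\Omega)>0$.

**Step 4: A cheap piece of corridor.** Let $\omega$ be the volume of the unit ball in $\mathbb R^{d-1}$. At a point of the reduced boundary, De Giorgi's theorem says that $\Omega$ blows up to a half-space and that its perimeter in a ball of radius $r$ is $(1+o(1))\omega r^{d-1}$ [17]. The derivative of $\theta$ with respect to perimeter measure integrates to at most $e$. Hence there is a reduced boundary point $z_0$ at which
$$\lim_{r\to0}\frac{\theta(\bar B(z_0,r))}{\omega r^{d-1}}\quad\text{exists and is at most}\quad\frac e{\operatorname{Per}(\Omega)} .$$

We next widen the corridor near $z_0$. Choose $b$ parallel to $z_0$ with $J_b(z_0)=1+2\eta$. Then $\varphi_b$ fixes $z_0$, and $1/2\le J_b\le2$. Replace $A^\pm$, $W$ and $\Omega$ by their images under $\varphi_b$, and replace $\tilde\mu$ by $(\varphi_b)_\#(J_b^d\tilde\mu)$.

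By (3), $(\varphi_b)_\#(J_b^d\sigma)=\sigma$ and $Q((\varphi_b)_\#\nu)=Q(J_b^{\beta/2}\nu)$. On weakly null sequences, $Q$ and $\|\cdot\|_*^2$ differ by $o(1)$. So the new $\tilde u$ is weakly null, with energy measure $(\varphi_b)_\#(J_b^{2d+\beta}\theta)$. Keeping the same names for the new objects, we have:

- In a fixed neighborhood of $z_0$, the sets $A^\pm$ are at least $\delta'=(1+\eta)\delta$ apart.
- Every point is within $2\delta$ of $A^+\cup A^-$, and (4) holds with a new constant.
- $1_{A^+}\to1_\Omega$ in $L^1$, and $\Omega$ has a tangent half-space at $z_0$.
- The density of $\theta$ at $z_0$ exists and is at most $\gamma:=(1+2\eta)^{k+\beta}e/\operatorname{Per}(\Omega)$, where the perimeter is that of the original set.

**Step 5: Copying along a cap.** We choose small parameters $a$, then $\zeta$, then $r_0$, all before letting $\delta\to0$. The symbol $o_0(1)$ denotes a quantity that tends to zero with $r_0$.

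Let $D\subset D_*$ be the concentric cap of measure $\pi_+-a$, with boundary $\Gamma$. By Vitali's theorem, finitely many disjoint closed balls $\bar B(z_i,r_i)$, with $z_i\in\Gamma$ and $r_i\le r_0$, cover all of $\Gamma$ except area $\zeta$. They satisfy
$$\sum_i\omega r_i^{d-1}\le\operatorname{Per}(D)+o_0(1).$$
For each $i$, rotate $z_0$ to $z_i$ so that the tangent half-space of $\Omega$ matches that of $D$. Denote the rotated objects by a subscript $i$. Then
$$\limsup_{\delta\to0}\ \sigma\big((A_i^+\triangle D)\cap B(z_i,r_i)\big)\le o_0(1)\,r_i^d. \tag{5}$$

Let $R$ be as in Lemma A.2. For a radius $t_i\in[(1-\zeta/3)r_i,(1-\zeta/6)r_i]$, let $Z_i$ be the part of $A_i^+\triangle D$ within $(R+4)\delta$ of $\partial B(z_i,t_i)$. Averaging over $t_i$ and using (5), we can choose $t_i$, depending on $\delta$, so that
$$\limsup\ \delta^{-1}\sigma(Z_i)\le o_0(1)\,r_i^{d-1}/\zeta. \tag{6}$$

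Label the points of $\bar B(z_i,t_i)$ by $A_i^\pm$. Outside the corresponding open balls, label $D$ by $+$ and the closure of its complement by $-$. Let $F^+$ be the set labeled $+$. Let $F^-$ be the set labeled $-$, with all points at distance less than $\delta'$ from $F^+$ removed. These closed sets are at least $\delta'$ apart, and every point of $S$ is within $4\delta$ of $F=F^+\cup F^-$.

We now bound the new corridor $W'=S\setminus F$ within
$$O=S\setminus\bigcup_iB(z_i,(1-2\zeta)r_i).$$
A point of $W'$ either lies in some $W_i\cap B(z_i,t_i)$, or was removed because two points closer than $\delta'$ had opposite labels. These two labels cannot both come from a copy. If both come from $D$, the point is within $\delta'$ of $\Gamma$.

In the remaining case, the point is within $\delta'$ of a seam $\partial B(z_i,t_i)$. Consider any $z$ within $R\delta$ of it. If $z$ is farther than $(R+4)\delta$ from $W_i\cup\Gamma$, then the labels given by $A_i^\pm$ and by $D$ are each constant on $B(z,(R+4)\delta)$. They must be opposite there, so $z\in Z_i$.

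Consequently $W'^{(R)}\cap O$ is covered by three kinds of sets:

1. The parts of $W_i^{(R+4)}$ in the annuli $O\cap\bar B(z_i,r_i)$. Each annulus has $\theta_i$-measure at most $(C\gamma\zeta+o_0(1))r_i^{d-1}$, because the density at $z_0$ exists. We apply (4) to it.
2. The set $\Gamma^{(R+4)}\cap O$, where $\Gamma\cap O$ has area at most $C\zeta+o_0(1)$.
3. The sets $Z_i$, which satisfy (6).

Adding these contributions gives, with $C$ independent of $\zeta$ and $r_0$,
$$\limsup\ \delta^{-1}\sigma\big(W'^{(R)}\cap O\big)\le C\zeta+o_0(1)/\zeta. \tag{7}$$

**Step 6: Gluing the measures.** Apply Lemma A.2 to the whole sphere and $F$. Take smooth cutoffs $0\le\chi_i\le1$, equal to 1 on $B(z_i,(1-\zeta)r_i)$ and supported in $B(z_i,(1-\zeta/2)r_i)$. Put $\chi=\sum_i\chi_i$ and
$$\mu'=\sum_i\chi_i\tilde\mu_i+(1-\chi)\Big(\sigma+\sum_j\tau_j\Big).$$
For small $\delta$, no point of $\operatorname{supp}\chi_i$ was removed in Step 5. So $\mu'$ is nonnegative and carried by $F$.

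Let $I$ index the nonzero $\tau_j$ whose support meets $\{\chi<1\}$. For small $\delta$, their cells lie in $W'^{(R)}\cap O$, and
$$\frac{\mu'-\sigma}\varepsilon=\sum_i\chi_i\tilde u_i+(1-\chi)\frac{\tau_I}\varepsilon .$$
By Lemma A.1, the squared norm of the first term tends to
$$\sum_i\int\chi_i^2\,d\theta_i\le\gamma\operatorname{Per}(D)+o_0(1).$$
By Lemma A.2 and (7), $\tau_I/\varepsilon$ is weakly null, and its squared norm has limit superior at most $C\zeta+o_0(1)/\zeta$. By Lemma A.1, multiplication by $1-\chi$ preserves this bound.

Both terms are weakly null, so $\mu'(S)=1+o(\varepsilon)$. We normalize $\mu'$ by a factor $c_\delta=1+o(\varepsilon)$, which changes none of these limits.

**Step 7: Correcting the class masses.** The labels agree with $D$ outside the $r_0$-neighborhood of $\Gamma$, and $\mu'\rightharpoonup\sigma$. For $r_0\ll a$ and small $\delta$, it follows that
$$\pi_+-\mu'(F^+)\in[a/2,2a].$$
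Choose a small cap $D'$ outside $D$, at distance $a$ from $\Gamma$, such that $c_\delta\sigma(D')$ equals this deficit. Near $D'$ we have $\mu'=c_\delta\sigma$. Relabel $D'$ as $+$.

Apply Lemma A.2 to the cap complementary to $D'$ and to the set $\{\operatorname{dist}(\cdot,D')\ge\delta'\}$, and add $c_\delta$ times the resulting corrections to $\mu'$. This empties a corridor of width $\delta'$ around $D'$ and preserves the mass on each side. The correction has squared norm at most $Ca^{(d-1)/d}\varepsilon^2$.

The result is a $\delta'$-configuration, and it is $h$-aligned if $a$ is small. By the triangle inequality, its energy divided by $\varepsilon^2$ has limit superior at most
$$\Big(\sqrt{\gamma\operatorname{Per}(D)+o_0(1)}+\sqrt{C\zeta+o_0(1)/\zeta}+\sqrt{Ca^{(d-1)/d}}\Big)^2 .$$
Choosing $a$, $\zeta$ and $r_0$ small, in this order, makes this less than $\gamma\operatorname{Per}(D_*)+\eta$. This proves (b). ∎

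### A.4 Proofs of Theorem 4.1 and Proposition 4.3

**Lemma A.3** (Realization). *Under Assumptions 3.1 and 3.2, there is $h>0$ with the following property. Consider $h$-aligned configurations whose supports are at least $\Delta/\sqrt L$ apart, with $\mu^++\mu^-\rightharpoonup\sigma$ as $L\to\infty$. For large $L$, some admissible pair $(f,g)$ has feature law $\mu^++\mu^-$ and zero reconstruction excess.*

*Proof.* Choose targets $v^\pm$ in the two classes and points $o^\pm\in K_{v^\pm}$ with $\|o^+-o^-\|=\Delta$. Take a walk $v_0=v^+,v_1,\dots,v_q$ that visits every target of class $+$. Divide each target's probability equally among its visits, obtaining weights $w_0,\dots,w_q>0$. Put $o_0=o^+$, and choose $o_j\in K_{v_{j-1}}\cap K_{v_j}$ for $j\ge1$.

Split $\mu^+$, in increasing order of $z_1$, into pieces of masses $w_0,\dots,w_q$. Mass at a cutting height is shared if necessary. For $h$ small, the cutting heights $t_1,\dots,t_q$ converge to the corresponding quantiles of $\sigma$. These are distinct and exceed $t_0:=t_*+2h$.

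On $\operatorname{supp}\mu^+$, let $g$ be the piecewise linear function of $z_1$ that equals $o_j$ at $t_j$ and is constant below $t_0$ and above $t_q$. It maps piece $j$ into $K_{v_j}$, and its Lipschitz constant stays bounded as $L\to\infty$. Define $g$ symmetrically on $\operatorname{supp}\mu^-$.

Two points of opposite classes at distance less than $h$ both satisfy $|z_1-t_*|\le2h$. Their values are therefore $o^+$ and $o^-$, which differ by $\Delta\le\sqrt L\,\|z-z'\|$. All other pairs satisfy the Lipschitz bound for large $L$. Extend $g$ by Kirszbraun's theorem. Finally, because the law of $x$ has no atoms, a measurable encoder can send the views of each target to the pieces assigned to it. ∎

*Proof of Theorem 4.1.* For the upper bound, take $\delta=\Delta/\sqrt L$ and $\mu^+=\sigma|_{D_*}$. Obtain $\mu^-$ by applying Lemma A.2 to the complementary cap and to $F=\{\operatorname{dist}(\cdot,D_*)\ge\delta\}$. The modified cells have total measure $O(\delta)$, so the energy is $O(\delta^{k+\beta})$. Lemma A.3 gives $\min\mathcal E_\beta=O(\varepsilon_L^2)$, where $\varepsilon_L^2=(\Delta/\sqrt L)^{k+\beta}$.

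Now take near-minimizers $(f_L,g_L)$ along any sequence $L\to\infty$. Call a view *good* if
$$\|g_L(f_L(x))[M]-m(x)\|\le\varepsilon_L^{1/4}.$$
By Markov's inequality, the other views have probability $O(\varepsilon_L^{3/2})=o(\varepsilon_L)$. The features of good views from different classes are at distance at least
$$\delta=(\Delta-2\varepsilon_L^{1/4})/\sqrt L .$$
Their laws, rescaled to masses $\pi_\pm$, form a $\delta$-configuration. Its total measure differs from the law of $f_L(x)$ by $o(\varepsilon_L)$ in total variation, and hence in $\|\cdot\|_*$.

Pass to a subsequence on which the energy is $(e+o(1))\delta^{k+\beta}$ and the conclusions of Theorem 4.2 hold. Near-minimality gives
$$\lambda e\le\liminf\ \varepsilon_L^{-2}\min\mathcal E_\beta. \tag{8}$$
The spherical isoperimetric theorem states that $\operatorname{Per}(\Omega)\ge\operatorname{Per}(D_*)$, with equality only if $\Omega$ is a cap up to a null set [18]. By Theorem 4.2(a), $e\ge\operatorname{Per}(D_*)/C_{k,\beta}>0$. Together with (8), this proves the stated order of the minimum.

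For fixed $\eta$ and large $L$, we have $(1+\eta)\delta\ge\Delta/\sqrt L$. Lemma A.3 therefore realizes the configurations of Theorem 4.2(b), and (8) yields
$$e\le(1+2\eta)^{k+\beta}\,\frac{\operatorname{Per}(D_*)}{\operatorname{Per}(\Omega)}\,e+\eta .$$
Letting $\eta\to0$ and using $e>0$ gives $\operatorname{Per}(\Omega)\le\operatorname{Per}(D_*)$. So $\Omega$ is a cap.

The boundary of this cap is $\sigma$-null, so by weak convergence the affine probe defining it has error tending to zero. Every sequence has such a subsequence, and hence $\operatorname{err}(f_L)\to0$. ∎

*Proof of Proposition 4.3.* Repeat a closed walk through all targets $N$ times, and divide each target's probability equally among its visits. Cut $\sigma$ by height into consecutive bands with these masses. Define $f$ and a piecewise linear $g$ as in Lemma A.3. For large $L$ this pair is admissible. It has feature law $\sigma$ and zero reconstruction excess, so $\mathcal E_\beta=0$.

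Each repetition of the walk occupies a band of measure $1/N$, in which every target has its overall proportion. As $N\to\infty$, the feature law of each target therefore converges weakly to $\sigma$, and hence uniformly on caps. For $N$ large, the final estimate in the proof of Proposition 3.4 applies. ∎
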